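\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathbb U}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ltrans}{linear+trans}
\newcommand{\NL}{\textsc{NL}}
\newcommand{\PSpace}{\textsc{PSpace}}
\newcommand{\ExpTime}{\textsc{ExpTime}}

\title{Linear Rules and Transitivity:\\
A Short Proof for Atomic Queries and Safe Rule Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conjunctive query (CQ) entailment under linear existential rules
with atomic heads, together with transitivity rules. Baget, Bienvenu, Mugnier
and Rocher proved that when the query is atomic or the rule set is \emph{safe},
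the problem is decidable by rewriting into Datalog. We give a short and
self-contained proof of their theorem. First, we show that in both cases a
query match can be moved back across one step of the chase without increasing
its number of atoms. Second, we deduce a rewriting of the same form as theirs,
with the same \NL\ bound in data complexity and \ExpTime\ bound in combined
complexity. Third, we show that the safe case is \PSpace-complete in combined
complexity, which answers a question they left open.
\end{abstract}

\section{Introduction}

In ontology-based data access, a query is evaluated against a set of facts
and against everything that an ontology allows one to infer from them.
\emph{Linear} existential rules, whose bodies consist of one atom, are among
the simplest languages for such ontologies. They include the inclusion
dependencies of database theory, for which reasoning has long been understood
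\cite{cfp84,jk84}. They cannot, however, state that a relation is transitive.
Adding such statements is delicate: for the larger class of guarded rules, it
makes even atomic queries undecidable \cite{gpt13}.

For linear rules, the main positive result is due to Baget, Bienvenu, Mugnier
and Rocher \cite{bbmr15}. If the conjunctive query (CQ) is atomic, or if the
rule set meets a syntactic \emph{safety} condition, then query and rules can be
compiled into a finite union of CQs and a Datalog program whose only recursion
is transitivity. Entailment is then \NL-complete in data complexity and lies in
\ExpTime\ in combined complexity. The only proof we know of is the original
one. It represents infinite families of rewritings by patterns, bounds the
instances of a pattern that need to be unified with a rule head, treats
internal and external unifiers separately, and finally shows that the
rewriting steps which enlarge a query can be discarded.

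Later work has dealt with neighbouring problems. The complexity of path queries
under linear rules is now known \cite{bt16,bbmt26}. There, paths are formed
only in the query, whereas here an atom obtained by transitivity may trigger
further rules. A recent draft \cite{fgm26} gives an Ackermannian lower bound
for linear rules with transitivity when heads may have several atoms, even over
binary predicates. Like the algorithm and the safety condition of
\cite{bbmr15}, our results are stated for atomic heads.

This paper makes three contributions. First, we examine a single step of the
chase. A shortest-path argument describes all the atoms that the step creates
(Lemma~\ref{lem:trace}). For an atomic query or a safe rule set, it follows
that a match can be moved back across the step without growing
(Proposition~\ref{prop:back}). Second, we deduce the rewriting theorem of
\cite{bbmr15} by induction along the chase (Theorem~\ref{thm:main}). Our
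procedure differs from theirs, but it has the same hypotheses and its output
has the same form. The proof needs no patterns, no unifiers and no earlier
result on query rewriting. Third, we recover their complexity results and
lower the combined complexity of the safe case from \ExpTime\ to \PSpace, which
is optimal (Theorems~\ref{thm:data} and~\ref{thm:combined}). The exact
complexity of that case is left open in the revised version of \cite{bbmr15}.

Several ingredients are borrowed. Our table of links plays the role of the
pattern definitions of \cite{bbmr15}, and it is computed like the loop tables
used for path queries \cite{bos15,bt16,bbmt26}. That only $|Q|$ atoms of the
chase matter at a time goes back, for inclusion dependencies, to Johnson and
Klug \cite{jk84}. The second case of Proposition~\ref{prop:back} is the
counterpart, on the chase, of the observation in \cite{bbmr15} that enlarging
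rewritings are redundant. The lower bounds are known, and are included for
completeness.

\section{Preliminaries}

A \emph{term} is a variable or a constant. A \emph{fact base} is a finite set
of atoms without variables. A (Boolean) \emph{CQ} is a finite non-empty set of
atoms, read as an existentially closed conjunction. We write $|Q|$ for its
number of atoms and call $Q$ \emph{atomic} if $|Q|=1$. A CQ $Q$ \emph{maps to}
a set of atoms $X$ if $h(Q)\subseteq X$ for some substitution $h$ of its
variables.

A \emph{linear rule} has the form $q(\vec x)\to r(\vec y)$, where $\vec x$ and
$\vec y$ are tuples of variables, possibly with repetitions. The variables of
$\vec y$ that are absent from $\vec x$ are existentially quantified, and all
others universally. A \emph{transitivity rule} has the form
$p(x,y)\wedge p(y,z)\to p(x,z)$, and its predicate $p$ is then called
\emph{transitive}. A \emph{\ltrans} rule set is a finite set of rules of these
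two kinds. Throughout, $\R$ is such a set. \emph{CQ entailment} asks whether
$\F,\R\models Q$ for a fact base $\F$ and a CQ $Q$.

A head with several atoms can be split in the usual way: replace it by one atom
with a fresh predicate that lists its variables, and let this atom imply each
of the original head atoms. Splitting preserves entailment, so the results on
atomic CQs hold for arbitrary heads. Safety, defined in
Section~\ref{sec:correct}, must be checked after splitting.

We call $\beta$ a \emph{successor} of the atom $\alpha$, and write
$\alpha\Rightarrow\beta$, if some substitution sends the body of a linear rule
of $\R$ to $\alpha$ and its head to $\beta$, and sends the existential variables
to distinct variables not in $\alpha$. The successor is \emph{fresh} for a set
$X$ if these variables do not occur in $X$ either.

A \emph{$p$-path} from $u$ to $v$ is a non-empty sequence of atoms
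$p(u,t_1),p(t_1,t_2),\dots,p(t_k,v)$. The set $\tc(X)$ is obtained by adding to
$X$ every atom $p(u,v)$ such that $p$ is transitive and $X$ contains a $p$-path
from $u$ to $v$.

\section{Linear Rules and Transitivity}

We begin by recording, for each atom, transitive atoms that it forces between
its own terms.

\subsection{Framework}

A \emph{link} is an atom $p(u,v)$ with $p$ transitive and $u\neq v$. It
\emph{lies on} the pair $\{u,v\}$. To each atom $\alpha$ we assign a set
$L(\alpha)$ of links between terms of $\alpha$, taking the least assignment
that satisfies:
\begin{description}
\item[(L1)] if $\alpha$ is a link, then $\alpha\in L(\alpha)$;
\item[(L2)] if $\alpha\Rightarrow\beta$ or $\beta\in L(\alpha)$, then
$L(\alpha)$ contains every link of $\tc(L(\beta))$ whose two terms occur in
$\alpha$.
\end{description}
For a set of atoms $X$, let $L(X)=\bigcup_{\alpha\in X}L(\alpha)$. The
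\emph{closure} of $X$ is
\[
\cl(X)=\tc(X\cup L(X)),
\]
and $X$ is \emph{closed} if $\cl(X)=X$.

\begin{example}
Let $p$ be transitive, and take the rules $s(x,y)\to r(x,y,z)$,
$r(x,y,z)\to p(x,z)$ and $r(x,y,z)\to p(z,y)$. Then
$L(r(a,b,z))=\{p(a,z),p(z,b)\}$, and hence $L(s(a,b))=\{p(a,b)\}$.
\end{example}

We will use three simple properties. First, rules contain no constants, so $L$
and $\cl$ commute with injective renamings of terms. Second, they are
\emph{sound}: in a model of $\R$, an assignment that makes $X$ true also makes
$\cl(X)$ true. For $L$, this is an induction on (L1) and (L2), since a successor
of a true atom becomes true once its new variables are suitably assigned.
Third,
\begin{equation}\label{eq:links}
\text{every link of $\cl(X)$ belongs to $\tc(L(X))$.}
\end{equation}
Indeed, atoms $p(t,t)$ can be deleted from a path between distinct terms, and
the links of $X$ are in $L(X)$ by (L1).

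\begin{lemma}\label{lem:closed}
For every set of atoms $X$, the set $\cl(X)$ is closed.
\end{lemma}

\begin{proof}
We must show that $L(\gamma)\subseteq\cl(X)$ for all $\gamma\in\cl(X)$. This is
clear if $\gamma\in X$, and also if $\gamma=p(u,u)$, since then
$L(\gamma)=\emptyset$. Otherwise $\gamma$ is a link $p(u,v)$, and by
\eqref{eq:links} there is a $p$-path from $u$ to $v$ in $L(X)$. Each link
$p(s,t)$ of this path satisfies $L(p(s,t))\subseteq L(X)$ by (L2). If
$q(u,v)\in L(\gamma)$, then by renaming $q(s,t)\in L(p(s,t))$ for each of these
links. We obtain a $q$-path from $u$ to $v$ in $L(X)$, so $q(u,v)\in\cl(X)$. If
$q(v,u)\in L(\gamma)$, we obtain the reversed path in the same way.
\end{proof}

\subsection{Overview of the Algorithm}

The input consists of $\R$ and a CQ $Q$. A CQ is \emph{small} if it has at most
$|Q|$ atoms, its predicates occur in $Q$ or $\R$, and its constants occur in
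$Q$. We identify CQs that differ by a renaming of variables. A CQ $P'$ is a
\emph{predecessor} of a CQ $P$ if $P$ maps to $\cl(P'\cup\{\beta\})$ for some
successor $\beta$ of an atom of $P'$ that is fresh for $P'$.

\medskip\noindent
\textbf{Step 1} Compute $L(\alpha)$ for all constant-free atoms $\alpha$ over
the predicates of $\R$, up to renaming.

\smallskip\noindent
\textbf{Step 2} Compute the least set $\U$ that contains $Q$ and all small
predecessors of its members.

\smallskip\noindent
\textbf{Step 3} Take a fresh predicate $p^+$ for each transitive $p$. Let $\Pi$
consist of the transitivity rules for these predicates and of the rules
$\alpha\to p^+(x,y)$, for $\alpha$ as in Step~1 and $p(x,y)\in L(\alpha)$.
Output $\Pi$ and $\{P^+\mid P\in\U\}$, where $P^+$ is $P$ with each transitive
$p$ replaced by $p^+$.

\medskip\noindent
As in \cite{bbmr15}, the Datalog program $\Pi$ does not depend on $Q$, and its
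rules other than transitivity are non-recursive and have atomic bodies.

\section{A Chase Step in Detail}\label{sec:step}

Let $X$ be a finite closed set, let $\alpha\in X$, and let $\beta$ be a successor
of $\alpha$ that is fresh for $X$. The corresponding \emph{chase step} leads from
$X$ to $Y=\cl(X\cup\{\beta\})$. We put $B=\cl(\{\beta\})$, so that
$Y=\tc(X\cup B)$. A term of $Y$ is \emph{old} if it occurs in $X$, and
\emph{new} otherwise. New terms are variables.

An old term of $\beta$ occurs in $\alpha$. Hence, by \eqref{eq:links}, (L2) and
$L(\alpha)\subseteq X$,
\begin{equation}\label{eq:old}
\text{every link of $B$ between two old terms belongs to $X$.}
\end{equation}
As a result, a path never needs to leave $X$ and come back.

\begin{lemma}\label{lem:trace}
Every atom $\gamma\in Y\setminus(X\cup B)$ has the form $p(u,v)$, where $p$ is
transitive and at least one of $u,v$ is new. Moreover, there is an atom
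$\gamma'=p(u',v')\in X$ such that:
\begin{itemize}
\item $u'=u$ if $u$ is old, and $p(u,u')$ is a link of $B$ if $u$ is new;
\item $v'=v$ if $v$ is old, and $p(v',v)$ is a link of $B$ if $v$ is new.
\end{itemize}
\end{lemma}

\begin{proof}
Since $Y=\tc(X\cup B)$, we have $\gamma=p(u,v)$ with $p$ transitive. Take a
shortest $p$-path from $u$ to $v$ in $X\cup B$. It has at least two atoms, and
by minimality they are all links. Both $X$ and $B$ are transitively closed, so
the atoms alternate between $X\setminus B$ and $B\setminus X$. In particular,
every intermediate term of the path is old. By \eqref{eq:old}, each atom of the
path in $B\setminus X$ has a new term. Such an atom is therefore either the
first one, with $u$ new, or the last one, with $v$ new. By alternation, the
path has exactly one atom in $X$, and we take it as $\gamma'$.
\end{proof}

We fix such a $\gamma'$ for each $\gamma\in Y\setminus(X\cup B)$, and put
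$\gamma'=\gamma$ for $\gamma\in X$. Every $\gamma\in Y\setminus B$ then
satisfies $\gamma'\in X$ and $\gamma\in\tc(\{\gamma'\}\cup B)$.

\section{Termination and Correctness}\label{sec:correct}

The algorithm terminates because there are finitely many small CQs. We have to
show that small CQs suffice, and this is where the hypotheses come in.

\paragraph{Safe rule sets}
We recall the condition of \cite{bbmr15}. The relation ``$q$ \emph{specializes}
$p$ on $(I,J)$'', where $I$ and $J$ are disjoint non-empty sets of positions of
$q$, is defined inductively.
\begin{itemize}
\item A transitive predicate $p$ specializes itself on $(\{1\},\{2\})$.
\item Suppose that $q(\vec x)\to r(\vec y)$ is in $\R$, that $r$ specializes
$p$ on $(I',J')$, and that no $y_k$ with $k\in I'\cup J'$ is existential. Let
$I$ be the set of positions of $\vec x$ that hold some $y_k$ with $k\in I'$, and
define $J$ likewise from $J'$. If $I$ and $J$ are disjoint, then $q$ specializes
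$p$ on $(I,J)$.
\end{itemize}
The set $\R$ is \emph{safe} if every predicate $q$ that specializes some
transitive predicate has two positions $i\neq j$ with the following property:
whenever $q$ specializes a transitive predicate on $(I,J)$, one of $i,j$ is in
$I$ and the other is in $J$. Rule sets with predicates of arity at most two are
always safe.\footnote{In \cite{bbmr15}, the induction starts one step later,
from the rules $q(\vec x)\to p(x,y)$, and disjointness is not made explicit. Our
base case puts no constraint on the binary predicate $p$, and requiring
disjointness can only remove constraints. So every rule set that is safe in the
sense of \cite{bbmr15} is safe in our sense.}

We need only one consequence of safety.

\begin{lemma}\label{lem:pair}
If $\R$ is safe, then for every atom $\alpha$, all links of $L(\alpha)$ lie on
the same pair.
\end{lemma}

\begin{proof}
Say that $\alpha=q(\vec t\,)$ \emph{carries} a pair of distinct terms if $q$
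specializes a transitive predicate on some $(I,J)$ such that $\alpha$ has one of
the two terms at all positions of $I$ and the other at all positions of $J$. By
safety, $\alpha$ can carry only the pair $\{t_i,t_j\}$. It is thus enough to
show, by induction on the construction of $L$, that $\alpha$ carries the pair of
each link added to $L(\alpha)$.

This is clear for (L1). In (L2), the links found so far for $\beta$ all lie on
the one pair $\{u,v\}$ that $\beta$ carries, and so does the link being added.
If $\beta\in L(\alpha)$, then $\beta$ itself lies on $\{u,v\}$, and $\alpha$
carries this pair by the induction hypothesis. If $\alpha\Rightarrow\beta$, let
$(I',J')$ witness that $\beta$ carries $\{u,v\}$. Since $u$ and $v$ occur in
$\alpha$, the head variables at these positions are not existential. In
$\alpha$, the corresponding sets $I$ and $J$ of body positions hold $u$ and $v$,
one each. They are therefore disjoint, and witness that $\alpha$ carries
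$\{u,v\}$.
\end{proof}

We can now move a match back across a chase step. The notation is that of
Section~\ref{sec:step}.

\begin{proposition}\label{prop:back}
Let $P$ be a CQ that maps to $Y$, and suppose that $P$ is atomic or $\R$ is
safe. Then $P$ maps to $X$, or $P$ has a predecessor $P'\subseteq X$ with
$|P'|\le|P|$.
\end{proposition}

\begin{proof}
Let $D\subseteq Y$ be the image of $P$, and let
\[
P'=\{\alpha\}\cup\{\gamma'\mid\gamma\in D\setminus B\}\subseteq X .
\]
Then $D\subseteq\tc(P'\cup B)\subseteq\cl(P'\cup\{\beta\})$, so $P'$ is a
predecessor of $P$.

\smallskip\noindent\emph{Case 1: $D$ meets $B$.} Then
$|P'|\le 1+(|D|-1)\le|P|$, as required.

\smallskip\noindent\emph{Case 2: $D$ is disjoint from $B$.} We show that $P$
maps to $X$, by replacing the new terms of $D$ with old ones. We may assume that
$D\not\subseteq X$.

Suppose that $\R$ is safe. By Lemma~\ref{lem:trace}, each new term of $D$ is
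joined to an old term by a link of $B$. By \eqref{eq:links} and
Lemma~\ref{lem:pair}, all links of $B$ lie on one pair. This pair thus consists
of the only new term $z$ of $D$ and an old term $w$. The substitution
$z\mapsto w$ sends every $\gamma\in D$ to $\gamma'\in X$.

Suppose that $P$ is atomic. Then $D=\{p(u,v)\}$, with $p(u',v')\in X$ as in
Lemma~\ref{lem:trace}. If $u\ne v$, we send $u$ to $u'$ and $v$ to $v'$, which
moves no old term. If $u=v$, this term is new, so $B$ contains $p(v',u)$ and
$p(u,u')$, and hence $p(v',u')$. Either $u'=v'$, or $p(v',u')\in X$ by
\eqref{eq:old}. In both cases $p(u',u')\in X$, and we send $u$ to $u'$.
\end{proof}

\begin{example}
The hypothesis cannot be dropped. Let $p$ and $q$ be transitive, and take the
unsafe rules $s(x,y)\to r(x,y,z)$, $r(x,y,z)\to p(x,z)$ and
$r(x,y,z)\to q(y,z)$. The set $X=\{p(a,c),q(b,d),s(c,d)\}$ is closed. The CQ
$P=\{p(a,z),q(b,z)\}$, with constants $a$ and $b$, does not map to $X$, but it
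has a match once $r(c,d,z)$ is added. Its only predecessor inside $X$ is $X$
itself, which has three atoms.
\end{example}

\begin{theorem}\label{thm:main}
Let $\R$ be a \ltrans\ rule set and $Q$ a CQ. The algorithm halts in time
exponential in the size of $(Q,\R)$. If $Q$ is atomic or $\R$ is safe, then for
every fact base $\F$ (without the predicates $p^+$) the following are
equivalent:
\begin{enumerate}
\item[(a)] $\F,\R\models Q$;
\item[(b)] some $P\in\U$ maps to $\cl(\F)$;
\item[(c)] $\F,\Pi\models P^+$ for some $P\in\U$.
\end{enumerate}
\end{theorem}

\begin{proof}
Up to renaming, there are exponentially many atoms $\alpha$, and each has at
most one successor per rule. Each $L(\alpha)$ has polynomial size, so iterating
(L1) and (L2) completes Step~1 in exponential time. There are exponentially
many small CQs, and we can test whether one is a predecessor of another by
computing closures and trying all substitutions. Hence Steps~2 and~3 also take
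exponential time.

(a)$\Rightarrow$(b). Starting from $X_0=\cl(\F)$, build a finite or infinite
sequence $X_0\subseteq X_1\subseteq\cdots$ by chase steps. Each $X_k$ is closed
by Lemma~\ref{lem:closed}. Schedule the steps so that every linear rule
applicable to an atom of some $X_k$ is eventually applied to it. The union of
the $X_k$ is then a model of $\F$ and $\R$, so $Q$ maps to some $X_k$.

It remains to see that if some $P\in\U$ maps to $X_{k+1}$, then some member of
$\U$ maps to $X_k$. If $Q$ is atomic then so is $P$, so
Proposition~\ref{prop:back} applies. Either $P$ maps to $X_k$, or we obtain a
predecessor $P'\subseteq X_k$ with at most $|Q|$ atoms, whose predicates occur
in $P$ or $\R$ by construction. Rename the constants of $P'$ that are not in $Q$
to distinct unused variables. These constants do not occur in $P$, so the
result is still a predecessor of $P$. It is small, hence in $\U$, and it maps to
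$X_k$.

(b)$\Rightarrow$(c). For transitive $p$, the program $\Pi$ derives $p^+(a,b)$
from $\F$ whenever $p(a,b)\in\F\cup L(\F)$, and hence whenever
$p(a,b)\in\cl(\F)$. The other atoms of $\cl(\F)$ are in $\F$.

(c)$\Rightarrow$(a). By soundness of $L$, a model of $\R$ becomes a model of
$\Pi$ when each $p^+$ is interpreted as $p$. Thus $\F,\R\models P$. By soundness
of $\cl$, a model of $\R$ that satisfies a predecessor of a CQ satisfies that
CQ. Following the predecessors from $P$ back to $Q$ gives $\F,\R\models Q$.
\end{proof}

The hypothesis of the theorem served only to bound $|P'|$. If the bound on the
number of atoms is removed from Step~2, the same proof shows that (a), (b) and
(c) are equivalent for every CQ and every \ltrans\ rule set, with $\U$ possibly
infinite. This corresponds to Theorem~2 of \cite{bbmr15}, while the bounded
version corresponds to their Theorem~3.

\section{Complexity}

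Condition (b) of Theorem~\ref{thm:main} can be tested directly. When $Q$ and
$\R$ are fixed, the test reduces to a bounded number of reachability questions
for each assignment of the variables.

\begin{theorem}\label{thm:data}
Atomic CQ entailment under \ltrans\ rule sets, and CQ entailment under safe
\ltrans\ rule sets, are \NL-complete in data complexity.
\end{theorem}

In combined complexity the two problems fall into different classes. Under
safety, the use of $\tc$ in (L2) yields no new link, so a link can be found by
following a single chain of successors.

\begin{theorem}\label{thm:combined}
In combined complexity, (i) atomic CQ entailment under \ltrans\ rule sets is
\ExpTime-complete, and (ii) CQ entailment under safe \ltrans\ rule sets is
\PSpace-complete.
\end{theorem}

Both theorems are proved in the appendix. Only the upper bound in (ii) improves
on \cite{bbmr15}.

\section{Conclusion}

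For atomic queries and for safe rule sets, the decidability of linear rules
with transitivity comes down to one observation about a chase step. A match
either uses an atom that the step produces locally, which can be traded for the
atom that triggered the step, or it can be folded into the previous stage. The
argument uses safety only through Lemma~\ref{lem:pair}, so our upper bounds hold
for every \ltrans\ rule set in which each $L(\alpha)$ lies on one pair. It does
not decide arbitrary CQs under unsafe rule sets, where predecessors may have to
grow.

\section*{Appendix}

\noindent\textbf{Theorem~\ref{thm:data}}
\emph{Atomic CQ entailment under \ltrans\ rule sets, and CQ entailment under
safe \ltrans\ rule sets, are \NL-complete in data complexity.}

\begin{proof}
With $Q$ and $\R$ fixed, so are $\U$ and the table of $L$. Guess $P\in\U$ and an
assignment of its variables to constants of $\F$, which takes logarithmic space.
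Look up each non-transitive atom of the image in $\F$. For each transitive atom,
guess a path in $\F\cup L(\F)$ one atom at a time, each atom being certified by
a single fact. This tests condition (b) of Theorem~\ref{thm:main}. For hardness,
the query $p(a,b)$ under the transitivity rule for $p$ alone expresses directed
reachability, and this rule set is safe.
\end{proof}

We split the proof of Theorem~\ref{thm:combined} into two lemmas.

\begin{lemma}
Atomic CQ entailment under \ltrans\ rule sets is \ExpTime-complete.
\end{lemma}

\begin{proof}
For membership, compute $L$ and $\U$, then $\cl(\F)$, and try all assignments
for each $P\in\U$. Each $P$ has polynomially many variables, so this takes
exponential time.

For hardness, we use the reduction of Bienvenu and Thomazo \cite{bt16}, as
adapted in \cite{bbmr15}. Acceptance by an alternating Turing machine that runs
in polynomial space is \ExpTime-hard \cite{cks81}. We may assume that the machine
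uses $s$ cells over $\{0,1\}$ and that each non-halting configuration $C$ has two
next configurations $C_1$ and $C_2$. If $C$ has state $k$, head position $i$ and
tape $w_1\cdots w_s$, write $C(u,v)$ for the atom
$c_{k,i}(0,1,w_1,\dots,w_s,u,v)$. Let $p$ be transitive, and take the rules
\[
\begin{array}{ll}
C(u,v)\to p(u,v) & \text{if $C$ is in an accepting state,}\\
C(u,v)\to C_1(u,v)\quad\text{and}\quad C(u,v)\to C_2(u,v)
 & \text{if $C$ is existential,}\\
C(u,v)\to \exists z\,\bigl(C_1(u,z)\wedge C_2(z,v)\bigr)
 & \text{if $C$ is universal.}
\end{array}
\]
These are expressed by polynomially many constant-free rules, at most two for
each state, head position and scanned symbol $a$. We write variables $x_0,x_1$
in the first two positions, $x_a$ in the scanned cell, and distinct further
variables in the other cells. In the head, the scanned cell receives $x_b$,
where $b$ is the symbol written. Heads with two atoms are then split. Let
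$\F=\{C_0(1,0)\}$, where $C_0$ is the initial configuration, and let $Q=p(1,0)$.

If $C$ is accepted, then $C(u,v)$ entails $p(u,v)$, by induction on an accepting
computation tree. So $Q$ is entailed if $C_0$ is accepted.

Suppose that $C_0$ is not accepted. On the domain $\{0,1\}$, let $p$ be the
order $\le$. Let the true configuration atoms be those $C(u,v)$ such that
$u\le v$ or $C$ is not accepted. Then $\F$ is true and $Q$ is false.
Transitivity and the rules for accepting and existential states clearly hold.
In the rule for a universal state, take $z=v$ if $C_1$ is not accepted, and
$z=u$ otherwise. In the first case, $C_1(u,v)$ and $C_2(v,v)$ are true. In the
second, $C_1(u,u)$ is true, and so is $C_2(u,v)$, because $C_2$ is accepted
exactly when $C$ is. Hence $Q$ is not entailed.
\end{proof}

\begin{lemma}
CQ entailment under safe \ltrans\ rule sets is \PSpace-complete.
\end{lemma}

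\begin{proof}
Let $L'(\alpha)$ be the set of links $\lambda$ for which there is a chain
$\alpha=\alpha_0\Rightarrow\cdots\Rightarrow\alpha_k=\lambda$, with $k\ge0$, in
which every atom contains both terms of $\lambda$. We claim that $L'=L$.

Applying (L1) and (L2) backwards along the chain gives
$L'(\alpha)\subseteq L(\alpha)$. For the converse, it suffices to check that $L'$
satisfies (L1) and (L2). For (L1), take $k=0$. For (L2), the links of $L'(\beta)$
lie on one pair by Lemma~\ref{lem:pair}, so every link $\lambda$ of
$\tc(L'(\beta))$ is already in $L'(\beta)$. If $\alpha\Rightarrow\beta$ and both
terms of $\lambda$ occur in $\alpha$, put $\alpha$ in front of the chain from
$\beta$ to $\lambda$. If $\beta\in L'(\alpha)$, then $\beta$ and $\lambda$ have
the same terms, and we concatenate the two chains. This proves the claim.

A chain can be guessed while storing only its current atom, reusing the names of
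variables that have disappeared. Nondeterministic polynomial space equals
\PSpace\ \cite{sav70}, so $L(\alpha)$ is computable in polynomial space, and
hence so is the closure of any set of polynomial size. We now test condition (b)
of Theorem~\ref{thm:main} without building $\U$. Guess small CQs
$Q=P_0,P_1,\dots,P_m$, each a predecessor of the previous one, keeping only the
last two in memory. Accept if $P_m$ maps to $\cl(\F)$. This again takes
nondeterministic polynomial space.

For hardness, deciding whether a finite set of inclusion dependencies implies
another inclusion dependency is \PSpace-complete \cite{cfp84}. Inclusion
dependencies are linear rules with atomic heads, and a rule set without
transitive predicates is safe. To test an implication, replace the universal
variables of the conclusion by distinct constants, and take its body as $\F$ and
its head as $Q$.
\end{proof}

\end{document}
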